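\documentclass[10pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bh}{\mathbf h}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
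\newcommand{\bA}{\mathbf A}
\newcommand{\bH}{\mathbf H}
\newcommand{\one}{\mathbf 1}
\newcommand{\tth}{\widetilde\theta}
\newcommand{\Refine}{\textnormal{\textsc{Refine}}}
\newcommand{\Sets}{\textnormal{\textsc{Sets}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\median}{median}

\title{The Query Complexity of Learning Sparse Additive Models with Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f:[-1,1]^d\to\R$ be a sum of at most $s$ unknown smooth components, each depending on at most $r$ variables. We study the problem of identifying the variables of every component from point queries with Gaussian noise of variance $\sigma^2\ge0$. The case $r=2$ was studied by Tyagi, Kyrillidis, G\"artner and Krause. Under their assumptions, extended to any fixed $r\ge2$, we show that the expected number of queries needed for exact recovery with probability $1-\delta$ is
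\[
\Theta\Big(s+\log\frac1\delta+\frac{s\log d}{\log(1+s/\sigma^2)}\Big)
\]
for all $\sigma\ge0$, $s\le d/2$ and $1/d\le\delta\le1/10$. The upper bound is attained in polynomial time, and the lower bound holds for all adaptive algorithms. At constant confidence, exact queries cost $\Theta(s)$ in every dimension, and constant noise costs $\Theta(s\log d/\log(1+s))$. The best earlier bounds, even without noise, were $O(s\log^2d)$ for $r=2$ and $O(s^2\log^2d)$ for $r\ge3$. For components that are only H\"older continuous, we give a simpler scheme with $O((s+\sigma^2)\log d)$ queries.
\end{abstract}

\section{Introduction}\label{sec:intro}
When every evaluation of a function of $d$ variables requires an experiment or a simulation, one wants to learn the function from few evaluations. Smoothness alone does not allow this, since the number of samples then grows exponentially with $d$. A common remedy is to assume that the function is a short sum of terms with few variables each:
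\begin{equation}\label{eq:model}
f(\bx)=f_0+\sum_{U\in\cS}\phi_U(\bx_U);\qquad |\cS|\le s,\qquad 1\le|U|\le r\ \text{ for all }U\in\cS .
\end{equation}
The constant $f_0$, the family $\cS$ of subsets of $\{1,\dots,d\}$, and the components $\phi_U$ are unknown. For $r=1$ this is a sparse additive model (SPAM), and for $r\ge2$ it is a SPAM with interactions. The central task is to find $\cS$, because what remains after that is a collection of low dimensional approximation problems.

Tyagi, Kyrillidis, G\"artner and Krause \cite{TKGK} gave finite sample bounds for this task when $r=2$, the components are $C^3$, and $f$ can be queried at chosen points. Let $k$ be the number of active variables and $\rho_m$ the largest number of pairs containing one variable, so that one may take $s=k\rho_m$. They recover $\cS$ from $O(k\rho_m\log^2d)$ exact queries, and from $O(k^2\rho_m^5\log^4d)$ or $O(k^5\rho_m^5\log^3d)$ queries under Gaussian noise. They asked for better bounds under noise, for weaker smoothness assumptions, and for higher order interactions. Tyagi and Vyb\'iral \cite{TV} made progress on all three questions, and to our knowledge their bounds are the best available. In this paper we determine the query complexity of the problem of \cite{TKGK} up to constant factors.

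\subsection{Our contributions}
The order $r$ and the smoothness and identifiability parameters of Section \ref{sec:setup} are treated as constants. Put
\begin{equation}\label{eq:rate}
\Psi(d,s,\sigma,\delta):=s+\log\frac1\delta+\frac{s\log d}{\log(1+s/\sigma^2)},
\end{equation}
where the last term is $0$ if $\sigma=0$.
\begin{enumerate}
\item We give a polynomial time algorithm that recovers $\cS$ with probability $1-\delta$ from an expected $O(\Psi)$ queries (Theorem \ref{thm:upper}). The sets in $\cS$ may overlap in any way, and there is no separate dependence on $\rho_m$. For $r=2$, our assumptions are implied by those of \cite{TKGK}.
\item We show that every algorithm needs $\Omega(\Psi)$ queries in expectation, even if it is randomized, adaptive and computationally unbounded (Theorem \ref{thm:lower}).
\item For components without derivatives, including the H\"older class of \cite{TV}, we show that $O((s+\sigma^2)\log(d/\delta))$ non-adaptive queries suffice (Theorem \ref{thm:grid}). This scheme also tolerates arbitrary bounded noise, up to a level independent of $s$ and $d$.
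\end{enumerate}
Table \ref{tab:comp} compares these results with the earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & Components & Exact queries & Gaussian noise, $\sigma=1$\\
\midrule
\cite{TKGK} & $C^3$, $r=2$ & $O(k\rho_m\log^2d)$ & $O(k^2\rho_m^5\log^4d)$, $O(k^5\rho_m^5\log^3d)$\\
\cite{TV} & H\"older, $r=2$ & $O(s\log^2d)$ & the same, times a resampling factor\\
\cite{TV} & H\"older, $r\ge3$ & $O(s^2\log^2d)$ & the same, times a resampling factor\\
\midrule
Theorem \ref{thm:grid} & H\"older, any $r$ & $O(s\log d)$ & $O(s\log d)$\\
Theorems \ref{thm:upper}, \ref{thm:lower} & $C^{r+1}$, $r\ge2$ & $\Theta(s+\log d)$ & $\Theta(s\log d/\log(1+s))$\\
\bottomrule
\end{tabular}
\caption{\small Queries for exact recovery of $\cS$ with failure probability polynomially small in $d$, for $s\le d/2$. The last row is for $\delta=1/d$ and counts expected queries.}\label{tab:comp}
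\end{table}

\subsection{Related work}
We review the relevant literature here, and return to the closest results in Section \ref{sec:discuss}.

\paragraph{Learning SPAMs.} In regression, where the sample points are not chosen by the learner, variable selection and minimax estimation for $r=1$ are studied for instance in \cite{RLLW,RWY}. With chosen points, Tyagi et al.\ \cite{TKG} recover the support from $O(s\log d)$ exact queries by compressive sensing of gradients.

\paragraph{Learning generalized SPAMs.} Radchenko and James \cite{RJ} prove asymptotic support recovery for $r=2$, and Dalalyan et al.\ \cite{DIT} obtain $L_2$ estimation rates for general $r$. The query algorithms of \cite{TKGK,TV} solve a separate compressive sensing problem at each of $\Theta(\log d)$ base points, which are built from a family of perfect hash functions. The unknown vector is a Hessian in \cite{TKGK} and a vector of component values in \cite{TV}. For $r\ge3$, the latter paper also requires interactions of different orders to use disjoint variables.

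\paragraph{Sparse Fourier transforms.} We use several known ideas from this area. Hashing Walsh coefficients by sampling on a subspace is the basis of \cite{SHV,LBPR,AZKK}. In particular, Amrollahi et al.\ \cite{AZKK} learn an $s$-sparse polynomial of degree $r$ on $\{0,1\}^d$ from $O(sr\log d)$ exact queries. Taking medians over independent hashes goes back to \cite{CCF}. Alternating location and estimation steps, with geometrically fewer bins in each round, is the strategy of \cite{GLPS,HIKP}.

\paragraph{Rates with a logarithm in the denominator.} Such rates are known for several parametric problems. These include support recovery in linear models \cite{WWR}, sparse recovery at high signal-to-noise ratio \cite{PW}, and finding a weighted graph with $s$ edges from $O(s\log d/\log s)$ exact additive queries \cite{CK,BM}. It is also classical that $2s$ exact linear measurements determine an $s$-sparse vector \cite[Chapter 2]{FR}.

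\subsection{Overview of methods used}
The upper bound rests on three observations.
\begin{itemize}
\item Restricted to a product grid, $f$ has $O(s)$ nonzero Walsh coefficients. All base points can therefore be treated in a single sparse recovery problem, and perfect hash families are not needed.
\item With $M$ queries one can hash these coefficients into $M$ bins, each of which carries noise of size only $\sigma/\sqrt M$. No query has to be resampled.
\item Differentiating along a direction $\bv$ multiplies the contribution of variable $i$ by $v_i$, \emph{whatever the unknown component is}. If $v_i$ encodes the index $i$, then the ratio of two readings of a bin reveals about $\log(1+s/\sigma^2)$ bits of that index.
\end{itemize}
To combine them, we build from $r$-fold finite differences of $f$ a function on a finite group whose Walsh coefficients can be modulated in this way, up to an error that is small in $\ell_1$ (Lemma \ref{lem:lift}). The lower bound uses a different family of functions for each term of \eqref{eq:rate}. The term $s$ cannot be obtained by counting bits, since an exact answer can carry infinitely many. We instead show that a typical component can be deleted, and the others adjusted, without changing any answer.

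\paragraph{Outline of the paper.} Section \ref{sec:setup} states the assumptions. Section \ref{sec:grid} gives the scheme that needs no derivatives, and Section \ref{sec:smooth} gives the optimal scheme. Section \ref{sec:lower} contains the lower bound. Sections \ref{sec:discuss} and \ref{sec:concl} discuss the results and open questions. The proofs are in the appendix.

\section{Notation and problem setup}\label{sec:setup}
\paragraph{Notation.} We write $[d]=\{1,\dots,d\}$, $\bx_U=(x_i)_{i\in U}$ and $\partial_U=\prod_{i\in U}\partial_i$. Logarithms are natural unless a base is shown. The least power of two that is at least $a$ is denoted by $\lceil a\rceil_2$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $r$ and on the parameters in the assumptions below, but never on $d,s,\sigma,\delta$. Constants in $O_r(\cdot)$ depend only on $r$.

A query at $\bx\in[-1,1]^d$ returns $f(\bx)$ plus an independent $\mathcal N(0,\sigma^2)$ variable. The case $\sigma=0$ is the noiseless setting.

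\paragraph{Model uniqueness.} If $V\subsetneq U$, then a function of $\bx_V$ can be absorbed into $\phi_U$. We therefore always take $\cS$ to be an \emph{antichain}: no member contains another. Then $\partial_Uf=\partial_U\phi_U$ for $U\in\cS$. Under the assumptions below, $\cS$ is the family of maximal nonempty sets $U$ with $\partial_Uf\not\equiv0$, so it is determined by $f$.

\paragraph{Goal.} We want to output $\cS$ with probability at least $1-\delta$. The algorithm knows $d,r,\sigma$, the upper bound $s$ (where $1\le s\le d^r$), and the positive parameters in the following assumptions.

\begin{assumption}\label{as:smooth}
Each $\phi_U$ belongs to $C^{r+1}([-1,1]^U)$, and its partial derivatives of order at most $r+1$ are bounded in absolute value by $B$.
\end{assumption}

\begin{assumption}\label{as:ident}
For each $U\in\cS$ there is an axis-parallel cube of side $\lambda$ in $[-1,1]^U$ on which $|\partial_U\phi_U|\ge D$.
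\end{assumption}

Let $\cF$ be the class of functions \eqref{eq:model} that satisfy both assumptions. For $r=2$ it contains the model of \cite{TKGK}, with $\cS$ made up of their singletons $\cS_1$ and pairs $\cS_2$. Indeed, their singletons are disjoint from their pairs, and each of their remaining univariate terms can be absorbed into one pair. This at most triples $B$ and does not change $\partial_U\phi_U$.

\section{Sampling scheme without derivatives}\label{sec:grid}
We start with a simple scheme that introduces the tools and already handles large noise. In this section only, Assumptions \ref{as:smooth} and \ref{as:ident} are replaced by a weaker one. Let $m=2^q\ge2$. A \emph{grid} is a collection of maps $\gamma_i:\F_2^q\to[-1,1]$, $i\in[d]$. Its points are $\bx(\ba)=(\gamma_1(a_1),\dots,\gamma_d(a_d))$.

\begin{assumption}\label{as:grid}
There is a known grid such that each $U\in\cS$ has two grid points $\bx,\bx'$ with
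\begin{equation}\label{eq:mixed}
\Big|\sum_{V\subseteq U}(-1)^{|U\setminus V|}\phi_U(\bx_V,\bx'_{U\setminus V})\Big|\ge D_0 .
\end{equation}
\end{assumption}

Every $f\in\cF$ satisfies this with $D_0=D(2/m)^r$ on the \emph{midpoint grid}. For this grid, $m=\lceil4/\lambda\rceil_2$ and each $\gamma_i$ lists the midpoints of $m$ equal cells of $[-1,1]$. Each side of the cube in Assumption \ref{as:ident} then contains two consecutive midpoints, and the sum in \eqref{eq:mixed} is the integral of $\partial_U\phi_U$ over the box they span.

The model of \cite{TV} is covered as well. There, apart from lower order terms that cancel in \eqref{eq:mixed}, each component is H\"older continuous, vanishes when one of its variables is $0$, and exceeds $D$ in absolute value somewhere. One takes $\bx'=0$, $D_0=D/2$, and a fine enough grid of constant size $m$.

\paragraph{Walsh expansions.} Let $\Sigma$ be a finite power of $\F_2$. A function $G:\Sigma^d\to\R$ has the expansion $G=\sum_{\omega\in\Sigma^d}\widehat G(\omega)\chi_\omega$, where $\chi_\omega(\bz)=(-1)^{\langle\omega,\bz\rangle}$ and $\widehat G(\omega)$ is the average of $G\chi_\omega$. The support of a frequency is $\supp\omega=\{i\in[d]:\omega_i\ne0\}$. If $G$ depends only on $\bz_U$, then $\widehat G(\omega)=0$ unless $\supp\omega\subseteq U$.

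Let $\cW$ be the set of frequencies with $|\supp\omega|\le r$. For a family $\cT$ of sets of size at most $r$, let $\cW(\cT)$ consist of $0$ and all frequencies supported inside a member of $\cT$. Then
\begin{equation}\label{eq:count}
|\cW|\le(|\Sigma|d)^r,\qquad|\cW(\cT)|\le|\Sigma|^r\max\{1,|\cT|\}.
\end{equation}
We say that a vector $\theta=(\theta_\omega)$ \emph{represents $\cS$ at level $\tau$} if it vanishes outside $\cW(\cS)$, and each $U\in\cS$ has a frequency $\omega_U$ with $\supp\omega_U=U$ and $|\theta_{\omega_U}|\ge\tau$. Let $\Sets(\tth,\tau)$ be the family of maximal members of $\{\supp\omega:\omega\neq0,\ |\tth_\omega|>\tau/2\}$. Since $\cS$ is an antichain,
\begin{equation}\label{eq:threshold}
\theta\text{ represents }\cS\text{ at level }\tau\ \text{ and }\ \|\tth-\theta\|_\infty<\tau/2\quad\Longrightarrow\quad\Sets(\tth,\tau)=\cS .
\end{equation}

\paragraph{Hashing the coefficients.} Suppose that $G$ can be evaluated with independent $\mathcal N(0,\varsigma^2)$ errors, and that $\tth$ is a known approximation of $\widehat G$. Let $M$ be a power of two. A \emph{hash with $M$ bins} is a uniformly random matrix $\bH$ over $\F_2$ that maps $\Sigma^d$ to $\F_2^{\log_2M}$. For each $\bw\in\F_2^{\log_2M}$, take a fresh noisy value $g_\bw$ of $G(\bH^T\bw)$. The \emph{sketch} of $(G,\tth)$ in bin $\bh$ is
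\begin{equation}\label{eq:sketch}
Y(\bh):=\frac1M\sum_\bw(-1)^{\langle\bw,\bh\rangle}g_\bw-\sum_{\omega:\bH\omega=\bh}\tth_\omega
=\sum_{\omega:\bH\omega=\bh}\big(\widehat G(\omega)-\tth_\omega\big)+Z(\bh).
\end{equation}
The equality holds because $\chi_\omega(\bH^T\bw)=(-1)^{\langle\bw,\bH\omega\rangle}$. Given $\bH$, the noise $Z(\bh)$ is $\mathcal N(0,\varsigma^2/M)$. Two distinct frequencies fall in the same bin with probability $1/M$. Algorithm \ref{alg:refine} uses such sketches to re-estimate the coefficients in a list $\cV$.

\begin{algorithm}[ht]
\caption{Sub-routine $\Refine(G,\tth,\cV,M,R)$, for odd $R$}\label{alg:refine}
\begin{algorithmic}[1]
\State Draw independent hashes $\bH_1,\dots,\bH_R$ with $M$ bins, and compute the corresponding sketches $Y_1,\dots,Y_R$ of $(G,\tth)$.
\State Return $\theta'$, where $\theta'_\omega=\tth_\omega+\median_jY_j(\bH_j\omega)$ for $\omega\in\cV$, and $\theta'_\omega=0$ otherwise.
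\end{algorithmic}
\end{algorithm}

The next lemma is the usual median estimate, in the form that we need.

\begin{lemma}\label{lem:refine}
Suppose that $\sum_{\omega\notin\cE}|\widehat G(\omega)-\tth_\omega|\le\Lambda$ for some set $\cE$ of at most $M/16$ frequencies. Then each $\omega\in\cV$ satisfies
$|\theta'_\omega-\widehat G(\omega)|\le16(\Lambda/M+\varsigma/\sqrt M)$
with probability at least $1-2^{-R/2}$.
\end{lemma}

We apply it to $F(\ba):=f(\bx(\ba))$, with $\Sigma=\F_2^q$.

\begin{theorem}\label{thm:grid}
Let $f$ be of the form \eqref{eq:model} and satisfy Assumption \ref{as:grid}, and let $0<\delta<1$. Put $\tau_0=D_0/(2m)^r$ and $M=\lceil\max\{16m^rs,(128\sigma/\tau_0)^2\}\rceil_2$. Let $R$ be the least odd integer with $(md)^r2^{-R/2}\le\delta$. Then
\[
\Sets\big(\Refine(F,0,\cW,M,R),\tau_0\big)=\cS
\]
with probability at least $1-\delta$. This remains true if every answer carries an additional arbitrary error of size at most $\tau_0/4$.
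\end{theorem}

\paragraph{Query complexity.} The scheme makes $MR=O_r\big((m^rs+m^{2r}\sigma^2/D_0^2)\log(md/\delta)\big)$ non-adaptive queries. For fixed $m$ and $D_0$ this is $O((s+\sigma^2)\log(d/\delta))$.

\paragraph{Computational complexity.} The work consists of $R$ Walsh--Hadamard transforms of length $M$, followed by hashing and a median for each of at most $(md)^r$ frequencies.

\section{Optimal sampling scheme for smooth components}\label{sec:smooth}
We return to $f\in\cF$ and use the midpoint grid. Define
\begin{equation}\label{eq:L}
L:=\min\{\log(1+s/\sigma^2),\ \log d\},\qquad\mu:=e^{-L/(2r+2)},
\end{equation}
with $L=\log d$ if $\sigma=0$. Then $\Psi$ is within a factor $2$ of $s\log d/L+\log(1/\delta)$. Our aim is thus to save a factor $L$ over Theorem \ref{thm:grid}, and we may suppose that $L$ is at least a large constant $L_0=L_0(r,B,D,\lambda)$. The number $\mu$ will be the step size. It is never smaller than $d^{-1/(2r+2)}$, even when $\sigma=0$.

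\subsection{Modulating the Walsh coefficients}
We attach $r$ sign bits to every coordinate. Thus $\Sigma=\F_2^q\times\F_2^r$, and $\bz\in\Sigma^d$ has entries $z_i=(a_i,b_{i,1},\dots,b_{i,r})$. Put
\[
\kappa:=|\Sigma|^r,\qquad K:=\kappa s,\qquad\tau:=D/(2m^r),\qquad B_1:=2^rr^{r+2}B .
\]
Given weights $\bv\in[0,1]^{d\times r}$ and a point $\bz$, form the directions $\bu_j=((-1)^{b_{i,j}}v_{i,j})_{i\in[d]}$ for $j\in[r]$. With the difference quotient $\Delta_\bu f(\bx)=(f(\bx+\mu\bu)-f(\bx))/\mu$, define
\begin{equation}\label{eq:lift}
G_\bv(\bz):=\Big[\prod_{j=1}^r(I+\Delta_{\bu_j})f\Big](\bx(\ba))
=\sum_{J\subseteq[r]}\mu^{-|J|}(1-\mu^{-1})^{r-|J|}f\Big(\bx(\ba)+\mu\sum_{j\in J}\bu_j\Big).
\end{equation}
If $r\mu\le1/m$, all these points lie in $[-1,1]^d$. One evaluation of $G_\bv$ costs $2^r$ queries. Its error is Gaussian, with a variance $\varsigma^2\le2^r\mu^{-2r}\sigma^2$ that does not depend on $\bv$ or $\bz$.

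Write a frequency as $\omega_i=(\alpha_i,\beta_{i,1},\dots,\beta_{i,r})$. We say that $\omega$ has \emph{label} $(i_1,\dots,i_r)\in\{0,\dots,d\}^r$ if, for each $j$, the vector $(\beta_{i,j})_{i\in[d]}$ is the unit vector $\be_{i_j}$, where $\be_0:=0$. In that case we put $\bv(\omega):=\prod_jv_{i_j,j}$, where $v_{0,j}:=1$. If $\omega$ has no label, we put $\bv(\omega):=1$. Let $\one$ denote the weights that are all equal to $1$, and let $\theta:=\widehat G_\one$.

\begin{lemma}\label{lem:lift}
Suppose that $r\mu\le1/m$ and $B_1\mu\le\tau$.
\begin{enumerate}
\item The vector $\theta$ represents $\cS$ at level $\tau$. Each $\omega_U$ can be chosen to have a label whose nonzero entries are exactly the elements of $U$.
\item For all weights $\bv$ we have $\widehat G_\bv(\omega)=\bv(\omega)\theta_\omega+e_\bv(\omega)$, where $\sum_\omega|e_\bv(\omega)|\le2B_1K\mu$ and $|e_\bv(\omega_U)|\le2B_1\mu$ for each $U\in\cS$.
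\end{enumerate}
\end{lemma}

\subsection{First phase: Locating the interactions}
Let $P:=\lceil48(r+1)\log d/L\rceil$. Give each $i\in[d]$ an independent uniform codeword $\bc(i)\in[0,1]^P$, and put $\bc(0)=(1,\dots,1)$. For $j\in[r]$ and $p\in[P]$, let $\bv^{j,p}$ have $j$th column $(c_p(i))_{i\in[d]}$ and all other entries equal to $1$. A frequency with label $(i_1,\dots,i_r)$ then has $\bv^{j,p}(\omega)=c_p(i_j)$.

Given an estimate $\tth$ of $\theta$, let $Y_\bv$ be the sketch of $(G_\bv,(\bv(\omega)\tth_\omega)_\omega)$. We use the \emph{same} hash for $\bv=\one$ and for all $\bv^{j,p}$. If bin $\bh$ is dominated by one labelled frequency, then $Y_{\bv^{j,p}}(\bh)\approx c_p(i_j)Y_\one(\bh)$. We therefore decode
\begin{equation}\label{eq:decode}
\widehat\imath_j(\bh):=\argmin_{0\le i\le d}\ \frac1P\sum_{p=1}^P\big|Y_{\bv^{j,p}}(\bh)-c_p(i)Y_\one(\bh)\big|,\qquad j\in[r],
\end{equation}
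breaking ties arbitrarily. Some sets are lost to collisions, so we proceed in rounds. Each round is designed to halve the number of poorly estimated coefficients. Let $T$ be the least integer with $2^T>\kappa\min\{s,L\}$, and put
\[
K_t:=2^{-t}K,\qquad A:=256\kappa,\qquad K^*:=25A\kappa K,\qquad M_t:=\lceil At^2K_{t-1}\rceil_2 .
\]
Let $R_t$ be the least odd integer with $K^*2^{-R_t/2}\le K_t/(64t^2)$.

If $s\le L$, then $T$ successful rounds leave no poorly estimated coefficient. If $s>L$, they leave fewer than $s/L$, and we can afford to re-estimate all of $\cW$. For that step we use $M_*:=\lceil16K_T\rceil_2$ and the least odd $R_*$ with $\kappa d^r2^{-R_*/2}\le\delta/4$.

\subsection{Second phase: Checking the estimate}
The first phase succeeds with constant probability. Repeating it $\log(1/\delta)$ times would multiply the cost by that factor, so we test its output instead. Put
\[
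p_0:=\tfrac18\,9^{-r(q+r)},\qquad n_0:=\lceil8p_0^{-2}\log(4/\delta)\rceil,\qquad\tau':=8\sqrt{K\mu/p_0}.
\]
We take noisy values of $G_\one-\sum_\omega\tth_\omega\chi_\omega$ at $n_0$ independent uniform points of $\Sigma^d$. The estimate $\tth$ \emph{passes} if fewer than $p_0n_0/2$ of these have absolute value at least $\tau'$. Algorithm \ref{alg:main} gives the whole procedure. We call one iteration of its outer loop an \emph{attempt}.

\begin{algorithm}[ht]
\caption{Algorithm for estimating $\cS$}\label{alg:main}
\begin{algorithmic}[1]
\State If $L<L_0$, run the scheme of Theorem \ref{thm:grid} on the midpoint grid and stop.
\Repeat
\State Draw the codewords. Set $\cT\gets\emptyset$ and $\tth\gets0$.
\For{$t=1,\dots,T$}
\State Draw one hash with $M_t$ bins. Compute $Y_\one$ and all $Y_{\bv^{j,p}}$.
\State For each bin $\bh$, add the set $\{\widehat\imath_1(\bh),\dots,\widehat\imath_r(\bh)\}\setminus\{0\}$ to $\cT$.
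\State $\tth\gets\Refine(G_\one,\tth,\cW(\cT),M_t,R_t)$.\label{st:round}
\EndFor
\State If $s>L$, set $\tth\gets\Refine(G_\one,\tth,\cW,M_*,R_*)$.\label{st:complete}
\State Keep the $K$ entries of $\tth$ that are largest in absolute value, and set the others to $0$.\label{st:prune}
\Until{$\tth$ passes the test}
\State If $s>L$, set $\tth\gets\Refine(G_\one,\tth,\cW,M_*,R_*)$.\label{st:final}
\State Return $\Sets(\tth,\tau)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There are constants $L_0$ and $C$, depending only on $r,B,D,\lambda$, such that the following holds for all $\sigma\ge0$, $1/d\le\delta\le1/10$ and $f\in\cF$. Algorithm \ref{alg:main} returns $\cS$ with probability at least $1-\delta$, and its number of queries $N$ satisfies
\[
\Prob\big(N>jC\,\Psi(d,s,\sigma,\delta)\big)\le2^{-j},\qquad j=1,2,\dots
\]
In particular, $\E N\le2C\,\Psi(d,s,\sigma,\delta)$.
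\end{theorem}

\paragraph{Query complexity.} The expected cost is $O(s+\log(1/\delta))$ for exact queries, and more generally whenever $\sigma^2\le sd^{-a}$ for a fixed $a>0$. For example, constant noise costs only a constant factor when $s\ge d^a$. The query points within an attempt do not depend on the answers; only the decision to start another attempt does. Stopping after $\lceil\log_2(1/\delta)\rceil$ attempts adds at most $\delta$ to the failure probability. Hence, at constant confidence, a fixed non-adaptive budget of $O(\Psi)$ queries suffices.

\paragraph{Computational complexity.} Besides Walsh--Hadamard transforms and medians, the algorithm only searches through $d+1$ codewords and at most $\kappa d^r$ frequencies. For fixed $r$ and $\lambda$, the number of arithmetic operations is polynomial in $d$ and $N$.

\section{Lower bounds}\label{sec:lower}
We now show that each term of \eqref{eq:rate} is necessary. An algorithm may be randomized, and it may choose its queries and its stopping time as arbitrary Borel functions of the earlier answers. The conditions on $\lambda$ and $B/D$ below ensure that $\cF$ contains our hard instances.

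\begin{theorem}\label{thm:lower}
Let $r\ge2$, $\lambda\le1/2$ and $B\ge B_0D$, where $B_0$ is a suitable constant depending only on $r$. Let $d\ge100$, $1\le s\le d/2$, $\sigma\ge0$ and $1/d\le\delta\le1/10$. Suppose that, for every $f\in\cF$, an algorithm returns $\cS$ with probability at least $1-\delta$ and makes at most $\bar n$ queries in expectation. Then $\bar n\ge c\,\Psi(d,s,\sigma,\delta)$, where $c>0$ depends only on $D$.
\end{theorem}

The hard instances have only univariate and bivariate components. The proof allows queries anywhere in $[-2,2]^d$, so it also covers the slightly enlarged cube used in \cite{TKGK}. Theorems \ref{thm:upper} and \ref{thm:lower} together give our main result.

\begin{corollary}\label{cor:main}
Under the conditions on the parameters in Theorem \ref{thm:lower}, the minimax expected number of queries for recovering $\cS$ over $\cF$ with probability $1-\delta$ is
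\[
\Theta\Big(s+\log\frac1\delta+\frac{s\log d}{\log(1+s/\sigma^2)}\Big).
\]
\end{corollary}

\section{Discussion}\label{sec:discuss}
\paragraph{Learning generalized SPAMs.} In \cite{TKGK,TV}, Gaussian noise is handled by repeating queries, so its cost multiplies the noiseless cost. In Theorem \ref{thm:grid} the two costs add. In \cite{TKGK}, the poor dependence on $k$ and $\rho_m$ is attributed to the local nature of finite differences. Theorem \ref{thm:upper} shows that finite differences can be optimal: hashing spreads the Taylor remainders over the bins, and every bin averages the noise of all queries in its sketch. For $r=2$, the component estimators of \cite[Section 6]{TKGK} can be run on our output without change.

Our comparisons concern $d$, $s$, $\sigma$ and $\delta$. We have not optimized the dependence on $r$, $\lambda$, $B$ and $D$, and we do not claim an improvement in these parameters. In particular, $L_0$ and $1/p_0$ are large, so Algorithm \ref{alg:main} is mainly of theoretical interest.

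\paragraph{Sparse polynomials on the Boolean cube.} Once the grid is encoded in binary, the noiseless bound of Theorem \ref{thm:grid} can also be derived from \cite{AZKK} at constant confidence. The further factor $L$ in Theorem \ref{thm:upper} comes from the continuous weights $\bv$, which are not available on the Boolean cube. Erginbas et al.\ \cite{EKPR} learn $s$-sparse polynomials of degree $r$ in the M\"obius basis from $O(sr\log d)$ exact adaptive queries, and prove a lower bound of $\Omega(sr\log(d/r)/\log s)$. Van Doornmalen et al.\ \cite{DMVV} obtain tight bounds under noise for a different goal, the uniform approximation of bounded Boolean polynomials.

\paragraph{Sparse linear models.} Price and Woodruff \cite{PW} show that $C$-approximate $\ell_2/\ell_2$ recovery needs $\Omega(s\log(d/s)/\log C)$ linear measurements, and they give an upper bound within a factor $\log^*s$. The principle that a measurement with high signal-to-noise ratio should convey many bits of an index is thus already present in their work. There, the entries of the measurement matrix can be chosen freely. Here, a query passes through unknown nonlinear functions, and Lemma \ref{lem:lift} is what restores enough control. For i.i.d.\ Gaussian designs, the rate $s\log(d/s)/\log s$ is believed to be out of reach of efficient algorithms \cite{GZ}. This does not conflict with Theorem \ref{thm:upper}, where the design is chosen by the learner.

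\section{Concluding remarks}\label{sec:concl}
We have determined, up to constant factors, the number of point queries needed to identify a smooth sparse additive model with interactions of bounded order, at every Gaussian noise level. The rate is attained in polynomial time, and at constant confidence it is attained without adaptivity.

Three questions remain open. First, for small $\delta$ our optimal bound concerns the expected number of queries, and we do not know whether a polynomial time algorithm can meet it with a fixed budget. Second, for H\"older components, Theorem \ref{thm:grid} matches the lower bound when $\sigma^2\ge s$, but we have not determined the rate for smaller noise. Third, the optimal dependence on $\lambda$, and on a growing order $r$, is unknown.

\begin{thebibliography}{99}\small
\bibitem{AZKK} A. Amrollahi, A. Zandieh, M. Kapralov and A. Krause. Efficiently learning Fourier sparse set functions. \emph{NeurIPS}, 2019.
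\bibitem{BM} N. H. Bshouty and H. Mazzawi. Reconstructing weighted graphs with minimal query complexity. \emph{Theoret. Comput. Sci.}, 412, 2011.
\bibitem{CCF} M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
\bibitem{CK} S.-S. Choi and J. H. Kim. Optimal query complexity bounds for finding graphs. \emph{Artificial Intelligence}, 174, 2010.
\bibitem{DIT} A. Dalalyan, Y. Ingster and A. B. Tsybakov. Statistical inference in compound functional models. \emph{Probab. Theory Related Fields}, 158, 2014.
\bibitem{DMVV} J. van Doornmalen, M. Molina, V. Verdugo and J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.
\bibitem{EKPR} Y. E. Erginbas, J. S. Kang, E. Polito and K. Ramchandran. Adaptive sparse M\"obius transforms for learning polynomials. arXiv:2602.06246, 2026.
\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
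\bibitem{GZ} D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Ann. Statist.}, 50, 2022.
\bibitem{GLPS} A. C. Gilbert, Y. Li, E. Porat and M. J. Strauss. Approximate sparse recovery: optimizing time and measurements. \emph{STOC}, 2010.
\bibitem{HIKP} H. Hassanieh, P. Indyk, D. Katabi and E. Price. Nearly optimal sparse Fourier transform. \emph{STOC}, 2012.
\bibitem{LBPR} X. Li, J. K. Bradley, S. Pawar and K. Ramchandran. The SPRIGHT algorithm for robust sparse Hadamard transforms. \emph{ISIT}, 2014.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{PW} E. Price and D. P. Woodruff. Applications of the Shannon--Hartley theorem to data streams and sparse recovery. \emph{ISIT}, 2012.
\bibitem{RJ} P. Radchenko and G. M. James. Variable selection using adaptive nonlinear interaction structures in high dimensions. \emph{J. Amer. Statist. Assoc.}, 105, 2010.
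\bibitem{RWY} G. Raskutti, M. J. Wainwright and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{J. Mach. Learn. Res.}, 13, 2012.
\bibitem{RLLW} P. Ravikumar, J. Lafferty, H. Liu and L. Wasserman. Sparse additive models. \emph{J. R. Stat. Soc. Ser. B}, 71, 2009.
\bibitem{Th} J. A. Thomas. Feedback can at most double Gaussian multiple access channel capacity. \emph{IEEE Trans. Inform. Theory}, 33, 1987.
\bibitem{TKG} H. Tyagi, A. Krause and B. G\"artner. Efficient sampling for learning sparse additive models in high dimensions. \emph{NIPS}, 2014.
\bibitem{TKGK} H. Tyagi, A. Kyrillidis, B. G\"artner and A. Krause. Algorithms for learning sparse additive models with interactions in high dimensions. arXiv:1605.00609, 2016.
\bibitem{TV} H. Tyagi and J. Vyb\'iral. Learning general sparse additive models from point queries in high dimensions. \emph{Constr. Approx.}, 50, 2019. arXiv:1801.08499.
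\bibitem{WWR} W. Wang, M. J. Wainwright and K. Ramchandran. Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. \emph{IEEE Trans. Inform. Theory}, 56, 2010.
\end{thebibliography}

\appendix
\section{Proofs for Section \ref{sec:grid}}
\subsection{Proof of Lemma \ref{lem:refine}}
Put $\eta=\widehat G-\tth$. By \eqref{eq:sketch}, a single sketch gives
\[
\tth_\omega+Y(\bH\omega)-\widehat G(\omega)=\sum_{\omega'\ne\omega:\ \bH\omega'=\bH\omega}\eta_{\omega'}+Z(\bH\omega).
\]
A member of $\cE$ appears in the sum with probability at most $|\cE|/M\le1/16$. The other terms, including the noise, have total expected absolute value at most $\Lambda/M+\varsigma/\sqrt M$. By Markov's inequality, a single sketch violates the claimed bound with probability at most $1/8$. The median violates it only if at least $R/2$ of the sketches do. This has probability at most $2^R8^{-R/2}=2^{-R/2}$.\qed

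\subsection{Proof of Theorem \ref{thm:grid}}
We first show that $\widehat F$ represents $\cS$ at level $\tau_0$. By \eqref{eq:model}, it vanishes outside $\cW(\cS)$. Fix $U\in\cS$, and apply to $F$ the mixed difference \eqref{eq:mixed} in the coordinates of $U$. This operation annihilates every function that does not depend on some variable of $U$. Since $\cS$ is an antichain, the only component that survives is $\phi_U$, and the only characters of $\cW(\cS)$ that can survive have support exactly $U$. There are at most $m^r$ such characters, and each has mixed difference at most $2^r$ in absolute value. Hence one of their coefficients is at least $D_0/(2m)^r=\tau_0$ in absolute value.

Now apply Lemma \ref{lem:refine} with $\cE=\cW(\cS)$, $\Lambda=0$ and $\varsigma=\sigma$. By \eqref{eq:count} and a union bound, with probability at least $1-\delta$ every coefficient is estimated within $16\sigma/\sqrt M\le\tau_0/8$. Additional errors of size at most $\tau_0/4$ change every sketch value, and hence every median, by at most $\tau_0/4$. The total error is below $\tau_0/2$, and \eqref{eq:threshold} applies.\qed

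\section{Proofs for Section \ref{sec:smooth}}
\subsection{Proof of Lemma \ref{lem:lift}}
Let $G_{\bv,U}$ be defined by \eqref{eq:lift} with $\phi_U$ in place of $f$. It depends only on $\bz_U$, and $G_\bv=f_0+\sum_UG_{\bv,U}$. In particular, $\theta$ vanishes outside $\cW(\cS)$. Replacing difference quotients by derivatives, put
\begin{equation}\label{eq:ideal}
G^\circ_{\bv,U}(\bz):=\Big[\prod_{j=1}^r(I+\langle\bu_j,\nabla\rangle)\phi_U\Big](\bx(\ba))
=\sum_{i_1,\dots,i_r\in\{0\}\cup U}\ \Big(\prod_{j=1}^rv_{i_j,j}(-1)^{b_{i_j,j}}\Big)\,\partial_{i_1}\cdots\partial_{i_r}\phi_U(\bx(\ba)),
\end{equation}
where $\partial_0:=I$ and $b_{0,j}:=0$.

\paragraph{The Taylor error.} For $J\subseteq[r]$ we have
\[
\Big[\prod_{j\in J}\Delta_{\bu_j}\phi_U\Big](\bx)=\int_{[0,1]^J}\Big[\prod_{j\in J}\langle\bu_j,\nabla\rangle\phi_U\Big]\Big(\bx+\mu\sum_{j\in J}t_j\bu_j\Big)\,d\mathbf t .
\]
The integrand is a combination of at most $r^r$ partial derivatives of order $|J|\le r$, with coefficients in $[-1,1]$. Each of them is $rB$-Lipschitz in the maximum norm, and the argument moves by at most $r\mu$ in that norm. Summing over $J$ gives $|G_{\bv,U}-G^\circ_{\bv,U}|\le B_1\mu$ everywhere. Therefore
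\begin{equation}\label{eq:taylor}
|\widehat G_{\bv,U}(\omega)-\widehat G^\circ_{\bv,U}(\omega)|\le B_1\mu\qquad\text{for all }\omega .
\end{equation}
Note also that the term of \eqref{eq:ideal} indexed by $(i_1,\dots,i_r)$ is a function of $\ba$ times one character of the sign bits. It thus contains only frequencies with label $(i_1,\dots,i_r)$.

\paragraph{Part 1.} List the elements of $U$ and pad the list with zeros to obtain a label. The coefficients of $G^\circ_{\one,U}$ with this label are the Walsh coefficients of $\ba\mapsto\partial_U\phi_U(\bx(\ba))$. At most $m^r$ of them are nonzero, and the corresponding frequencies have support exactly $U$. The cube of Assumption \ref{as:ident} contains a grid point, so one of these coefficients is at least $D/m^r=2\tau$ in absolute value. Call its frequency $\omega_U$. No other component contributes to $\omega_U$, because $\cS$ is an antichain. By \eqref{eq:taylor}, $|\theta_{\omega_U}|\ge2\tau-B_1\mu\ge\tau$.

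\paragraph{Part 2.} By \eqref{eq:ideal}, $\widehat G^\circ_{\bv,U}(\omega)=\bv(\omega)\widehat G^\circ_{\one,U}(\omega)$ for all $\omega$; both sides vanish if $\omega$ has no label. Since $\bv(0)=1$, the constant $f_0$ cancels, and
\[
e_\bv(\omega)=\sum_{U\in\cS}\big(\widehat G_{\bv,U}(\omega)-\bv(\omega)\widehat G_{\one,U}(\omega)\big).
\]
By \eqref{eq:taylor}, each summand is at most $2B_1\mu$ in absolute value. It vanishes unless $\supp\omega\subseteq U$. There are at most $\kappa s=K$ such pairs $(\omega,U)$, and only one of them involves a given $\omega_U$.\qed

\subsection{Proof of Theorem \ref{thm:upper}}
Suppose first that $L<L_0$. Since $\delta\ge1/d$, the scheme of Theorem \ref{thm:grid} uses $O((s+\sigma^2)\log d)$ queries. This is $O(s\log d/L)$, because $s\le L_0s/L$ and $\sigma^2\le s/L$. From now on $L\ge L_0$.

\paragraph{Choice of constants.} For $L\ge1$, \eqref{eq:L} gives $\sigma^2\le s/(e^L-1)\le2s\mu^{2r+2}$. As $\kappa\ge2^{r+1}$, we obtain
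\begin{equation}\label{eq:noise}
\varsigma\le\mu\sqrt K .
\end{equation}
Put $C_1=16(r+1)(25A\kappa+4B_1+1)$, $\epsilon_0=\mu$ and $\epsilon_t=C_12^t\epsilon_{t-1}$. By \eqref{eq:noise} and $\epsilon_{t-1}\ge\mu$,
\begin{equation}\label{eq:rec}
16(r+1)\Big(\frac{K^*\epsilon_{t-1}+2B_1K\mu}{M}+2B_1\mu+\frac{\varsigma}{\sqrt M}\Big)\le\epsilon_t\qquad\text{whenever }M\ge K_t .
\end{equation}
Since $2^T\le2\kappa L$, we have $\epsilon_{T+1}\le\mu(C_12^{T+1})^{T+1}=\mu\,e^{O(\log^2L)}$, while $\mu$ decays exponentially in $L$. We can therefore fix $L_0\ge3$ so that $L\ge L_0$ implies the hypotheses of Lemma \ref{lem:lift}, as well as
\begin{equation}\label{eq:L0}
2e\mu^{1/8}\le1,\qquad\epsilon_{T+1}\le\sqrt\mu<\tau,\qquad\frac{2\mu^{1/4}}{\tau}\le\frac1{AT^2},\qquad48\kappa L\sqrt{\mu/p_0}<\frac\tau2 .
\end{equation}
Note that $d\ge e^L>16$. We now analyze a single attempt.

\paragraph{The codewords are separated.} An $\ell_1$ ball of radius $P\mu^{1/4}$ in $\R^P$ has volume
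\[
(2P\mu^{1/4})^P/P!\le(2e\mu^{1/4})^P\le\mu^{P/8}\le d^{-3}.
\]
There are at most $d^2$ pairs of codewords, and in each pair one codeword is uniform and independent of the other. Hence, with probability at least $1-1/d\ge15/16$,
\begin{equation}\label{eq:code}
\tfrac1P\|\bc(i)-\bc(i')\|_1\ge\mu^{1/4}\qquad\text{for all }0\le i<i'\le d .
\end{equation}
Fix codewords with this property.

\paragraph{The invariant.} Let $\cT_t$ and $\tth^t$ be the values after round $t$. Each bin adds at most one set, so
\[
|\cT_t|\le\sum_{t'\geq1}2At'^2K_{t'-1}=24AK .
\]
By \eqref{eq:count}, $|\cW(\cT_t)\cup\cW(\cS)|\le K^*$. In particular, $\theta-\tth^t$ always has at most $K^*$ nonzero entries.

Call $\omega$ \emph{bad at time $t$} if $|\theta_\omega-\tth^t_\omega|>\epsilon_t$. Let $\mathcal I_t$ be the event that at most $K_t$ frequencies are bad at time $t$. The event $\mathcal I_0$ always holds, since $\theta$ has at most $K$ nonzero entries. We claim that, given any history up to time $t-1$ for which $\mathcal I_{t-1}$ holds,
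\begin{equation}\label{eq:claim}
\mathcal I_t\text{ fails with probability at most }1/(32t^2).
\end{equation}
Fix such a history. Put $\eta=\theta-\tth^{t-1}$, and let $\cE$ be the set of frequencies that are bad at time $t-1$. Then
\begin{equation}\label{eq:state}
|\cE|\le K_{t-1},\qquad\sum_{\omega\notin\cE}|\eta_\omega|\le K^*\epsilon_{t-1}.
\end{equation}

\paragraph{Location.} Call $U\in\cS$ \emph{uncovered} if it is not contained in a member of the current list $\cT$. If $U$ is uncovered at time $t-1$, then $\tth^{t-1}_{\omega_U}=0$. So $|\eta_{\omega_U}|=|\theta_{\omega_U}|\ge\tau>\epsilon_{t-1}$, and $\omega_U\in\cE$. Thus at most $K_{t-1}$ sets are uncovered.

Fix one of them. Let $(i_1,\dots,i_r)$ be the label of $\omega_U$, and let $\bh=\bH\omega_U$ be its bin under the hash used for location in round $t$. With probability at least $1-K_{t-1}/M_t\ge1-1/(At^2)$, no other member of $\cE$ lies in this bin. On that event, \eqref{eq:sketch} and Lemma \ref{lem:lift} give $|Y_\bv(\bh)-\bv(\omega_U)\theta_{\omega_U}|\le\Xi_\bv$, where
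\[
\Xi_\bv:=\sum_{\omega\notin\cE:\ \bH\omega=\bh}|\eta_\omega|+\sum_{\omega\ne\omega_U:\ \bH\omega=\bh}|e_\bv(\omega)|+2B_1\mu+|Z_\bv(\bh)|
\]
and $Z_\bv$ is the noise in $Y_\bv$. Put $\Xi=\Xi_\one+\frac1P\sum_{j,p}\Xi_{\bv^{j,p}}$. Every $\omega\ne\omega_U$ lies in bin $\bh$ with probability $1/M_t$. So \eqref{eq:state}, Lemma \ref{lem:lift} and \eqref{eq:rec} give $\E\,\Xi\le\epsilon_t\le\sqrt\mu$. By Markov's inequality and \eqref{eq:L0}, we have $\Xi<\tau\mu^{1/4}/2$ with probability at least $1-1/(At^2)$.

Suppose that both events occur. The objective in \eqref{eq:decode} then differs from $|\theta_{\omega_U}|\cdot\frac1P\|\bc(i_j)-\bc(i)\|_1$ by at most $\Xi$. It is at most $\Xi$ for $i=i_j$. By \eqref{eq:code}, it is at least $\tau\mu^{1/4}-\Xi>\Xi$ for every other $i$. Hence the whole label is decoded correctly, and $U$ is added to $\cT$. It follows that the expected number of sets uncovered at time $t$ is at most $2K_{t-1}/(At^2)$.

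\paragraph{Estimation.} A frequency outside $\cW(\cT_t)$ can be bad at time $t$ only if $\theta_\omega\ne0$, and then it is supported inside an uncovered set. The expected number of such frequencies is at most $2\kappa K_{t-1}/(At^2)=K_t/(64t^2)$.

Step \ref{st:round} uses fresh hashes, and $M_t\ge16K_{t-1}$. Given $\cT_t$, Lemma \ref{lem:refine} with \eqref{eq:state} and \eqref{eq:rec} shows that each frequency in $\cW(\cT_t)$ is bad at time $t$ with probability at most $2^{-R_t/2}$. The expected number of these is at most $K^*2^{-R_t/2}\le K_t/(64t^2)$. Adding the two expectations and using Markov's inequality proves \eqref{eq:claim}. Since $\sum_t1/(32t^2)<1/16$, the event $\mathcal I_T$ holds with probability at least $15/16$.

\paragraph{End of the first phase.} Assume $\mathcal I_T$. If $s\le L$, then $K_T<1$, so no frequency is bad and $\|\tth-\theta\|_\infty\le\sqrt\mu$. If $s>L$, then $s/(2L)\le K_T<s/L$, and so
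\begin{equation}\label{eq:Mstar}
8s/L\le M_*\le32s/L .
\end{equation}
Apply Lemma \ref{lem:refine} to Step \ref{st:complete}, using \eqref{eq:state} and \eqref{eq:rec} with $t=T+1$, and take a union bound over $\cW$. With probability at least $1-\delta/4$ we again obtain $\|\tth-\theta\|_\infty\le\epsilon_{T+1}\le\sqrt\mu$.

Step \ref{st:prune} at most doubles this bound. Indeed, if it discards a frequency with $\theta_\omega\ne0$, then it keeps some $\omega'$ with $\theta_{\omega'}=0$. Hence $|\tth_\omega|\le|\tth_{\omega'}|\le\sqrt\mu$ before the step, and $|\theta_\omega|\le2\sqrt\mu$. After the step, $\tth-\theta$ has at most $2K$ nonzero entries. So with probability at least $1-\frac1{16}-\frac1{16}-\frac1{40}\ge\frac34$, an attempt reaches the test with
\begin{equation}\label{eq:l2}
\|\tth-\theta\|_2^2\le8K\mu .
\end{equation}

\paragraph{The test.} Let $g=G_\one-\sum_\omega\tth_\omega\chi_\omega$, so that $\E g^2=\|\tth-\theta\|_2^2$ at a uniform point. Let $p$ be the probability that one noisy value of $g$ has absolute value at least $\tau'$. If \eqref{eq:l2} holds, then \eqref{eq:noise} and Markov's inequality give $p\le16K\mu/\tau'^2=p_0/4$.

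Suppose instead that $\|\tth-\theta\|_2>\sqrt2\tau'$. All frequencies of $g$ lie in $\cW$, so $g$ has degree at most $r(q+r)$ as a function of the bits of $\bz$. Bonami's lemma \cite[Section 9.1]{OD} states that a real function $g$ of degree at most $k$ on a Boolean cube satisfies $\E g^4\le9^k(\E g^2)^2$. The Paley--Zygmund inequality then gives
\[
\Prob(|g|\ge\tau')\ge\Prob\big(g^2\ge\tfrac12\E g^2\big)\ge\tfrac14\,9^{-r(q+r)}=2p_0 .
\]
The noise is independent and symmetric, so $p\ge p_0$.

In either case, Hoeffding's inequality shows that the test errs with probability at most $\exp(-2n_0(p_0/4)^2)\le\delta/4$. An attempt therefore passes with probability at least $\frac34\cdot\frac{39}{40}>\frac12$. It passes with $\|\tth-\theta\|_2>\sqrt2\tau'$ with probability at most $\delta/4$. The attempts are independent and identically distributed. Hence, with probability at least $1-\delta/2$, the first estimate to pass satisfies $\|\tth-\theta\|_2\le\sqrt2\tau'$.

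\paragraph{The output.} Assume this last bound. If $s\le L$, it gives $\|\tth-\theta\|_\infty\le8\sqrt{2\kappa L\mu/p_0}<\tau/2$ by \eqref{eq:L0}. If $s>L$, we use $\|\tth-\theta\|_1\le\sqrt{2K}\cdot\sqrt2\tau'=16K\sqrt{\mu/p_0}$ and apply Lemma \ref{lem:refine} to Step \ref{st:final} with $\cE=\emptyset$. By \eqref{eq:noise}, \eqref{eq:Mstar} and \eqref{eq:L0}, with probability at least $1-\delta/4$ the new estimate satisfies
\[
\|\tth-\theta\|_\infty\le16\big(2\kappa L\sqrt{\mu/p_0}+\mu\sqrt{\kappa L}\big)\le48\kappa L\sqrt{\mu/p_0}<\tau/2 .
\]
By Lemma \ref{lem:lift} and \eqref{eq:threshold}, the output is $\cS$. The total failure probability is at most $3\delta/4$.

\paragraph{Counting the queries.} We have $R_t=O(t)$ and $M_t=O(t^22^{-t}s)$. Also $P=O(\log d/L)$, since $L\le\log d$. The rounds of one attempt thus cost
\[
2^r\sum_{t=1}^TM_t(1+rP+R_t)=O(s\log d/L)
\]
queries. Steps \ref{st:complete} and \ref{st:final} are executed only if $s>L$. By \eqref{eq:Mstar} and $\delta\ge1/d$, each then costs $2^rM_*R_*=O(s\log d/L)$. The test costs $2^rn_0=O(\log(1/\delta))$. So one attempt together with Step \ref{st:final} costs at most $C\Psi$. More than $j$ attempts are made with probability at most $2^{-j}$.\qed

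\section{Proofs for Section \ref{sec:lower}}
We prove Theorem \ref{thm:lower} one term at a time. Put $n=\lfloor10\bar n\rfloor$. By Markov's inequality, for every $f\in\cF$ the algorithm stops within $n$ queries and is correct with probability at least $4/5$. The \emph{truncated} algorithm is the one that is stopped after $n$ queries, and padded with dummy queries if it ends earlier. It suffices to bound $n$ from below by a constant multiple of each term of \eqref{eq:rate}. Queries may lie anywhere in $[-2,2]^d$.

\subsection{The term $s\log d/\log(1+s/\sigma^2)$}
Let $\sigma>0$. The components play the role of the users of a Gaussian multiple access channel with feedback, and the argument is in the spirit of Thomas \cite{Th}.

Let $W_1,\dots,W_s$ be independent and uniform on $\{s+1,\dots,d\}$, and put $f(\bx)=D\sum_{j=1}^sx_jx_{W_j}$. Then $f\in\cF$, and $\cS$ determines $W$. Let $Q$ be the internal randomness of the truncated algorithm. Its $t$th answer is $y_t=\sum_jX_{t,j}+\xi_t$, where $X_{t,j}$ is the value of the $j$th component at the $t$th query and $\xi_t$ is the noise. Note that $|X_{t,j}|\le4D$.

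For $J\subseteq[s]$, Fano's inequality gives
\[
I(W_J;y_1,\dots,y_n\mid W_{J^c},Q)\ge\tfrac45|J|\log(d/2)-\log2 .
\]
By the chain rule, the left side equals $\sum_t\big[h(y_t\mid y_1,\dots,y_{t-1},W_{J^c},Q)-h(\xi_t)\big]$, where $h$ is differential entropy. The conditioning determines $X_{t,j}$ for $j\notin J$, so we may subtract $2\sum_{j\notin J}X_{t,j}$ from $y_t$. We then drop the conditioning and use that a Gaussian maximizes entropy for a given second moment. This gives
\[
\tfrac45|J|\log(d/2)-\log2\le\frac12\sum_{t=1}^n\log\Big(1+\sigma^{-2}\,\E\Big(\sum_{j\in J}X_{t,j}-\sum_{j\notin J}X_{t,j}\Big)^2\Big).
\]
Now average over a uniformly random $J$. The law of the $X_{t,j}$ does not depend on $J$, so the cross terms cancel, and the second moments average to at most $16D^2s$. By Jensen's inequality and $d\ge100$,
\[
\tfrac16s\log d\le\tfrac25s\log(d/2)-\log2\le\tfrac n2\log(1+16D^2s/\sigma^2)\le\tfrac n2\max\{1,16D^2\}\log(1+s/\sigma^2).
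\]

\subsection{The term $\log(1/\delta)$}
Let $\psi(t)=(\max\{2t,0\})^{r+2}$. This function is $C^{r+1}$, and $\psi'\ge1$ on $[1/2,1]$. For $i\ne j$, the function $f_{ij}(\bx)=D\psi(x_i)\psi(-x_j)$ belongs to $\cF$ if $B_0$ is large enough. It vanishes unless $x_i>0>x_j$.

Run the original algorithm on $f=0$. With probability at least $4/5$ it returns $\emptyset$ after at most $n$ queries. Fix such an outcome of the internal randomness and the noise. Classify each coordinate by the set of queries in which it is positive. There are at most $2^n$ classes, so at least $d^22^{-n}-d$ ordered pairs $i\ne j$ lie in a common class. For such a pair, $f_{ij}$ vanishes at all the queries. The run on $f_{ij}$ is then identical, and its output is wrong.

Averaging over all pairs gives $\delta\ge\frac45(2^{-n}-1/d)$. Since $1/d\le\delta\le1/10$, we obtain $n\ge\log_2\frac4{9\delta}\ge\frac12\log\frac1\delta$.

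\subsection{The term $s$}
An algorithm with exact answers can add the noise itself, so we may assume $\sigma=0$. We use the linear functions $f(\bx)=D\sum_{j=1}^s\theta_jx_j$; in this subsection $\theta$ denotes a vector in $\R^s$. Every query returns a linear functional of $\theta$.

Let $\pi$ be the probability density on $(1,2)$ proportional to $(t-1)^4(2-t)^4$. Under $\Prob_0$, the $\theta_j$ are independent with density $\pi$. Under $\Prob_i$, $i\in[s]$, the same holds except that $\theta_i=0$. In all cases $f\in\cF$. We will show that there are absolute constants $c_1\in(0,1)$ and $C_2$ such that every test with $1\le n'\le c_1s$ adaptive linear queries satisfies
\begin{equation}\label{eq:testing}
\Prob_0(\text{accept})-\frac12\le\frac{C_2}s\sum_{i=1}^s\Prob_i(\text{accept}).
\end{equation}
This implies the bound. Indeed, run the truncated algorithm a constant number of times, and accept if most runs return all $s$ singletons. This test errs with probability at most $1/(4+4C_2)$ under each of $\Prob_0,\dots,\Prob_s$, so it violates \eqref{eq:testing}. It must therefore make more than $c_1s$ queries, which gives $n=\Omega(s)$.

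It suffices to prove \eqref{eq:testing} for deterministic tests. A query in the span of the earlier ones can be skipped, and independent queries can be appended. So we may assume that, for every answer sequence $\by\in\R^{n'}$, the $n'\times s$ matrix $\bA(\by)$ of queries has rank $n'$. Its $t$th row depends only on $y_1,\dots,y_{t-1}$. Let $\Pi=\Pi(\by)$ be the orthogonal projection onto its row space, and let $\by(\theta)$ be the answer sequence produced by $\theta$.

\paragraph{Many coordinates are removable.} Put $V=-\log\pi$ and $w(t)=1/\min\{t-1,2-t\}$. On $(1,2)$ we have $w\ge2$, $|V'|\le4w$ and $0\le V''\le8w^2$. The moments $m_2=\int w^2\pi$ and $m_4=\int w^4\pi$ are finite. Write $w_j=w(\theta_j)$ and $C_3=8\sqrt{m_2}$. Call $i$ \emph{removable} for $(\theta,\Pi)$ if
\begin{equation}\label{eq:removable}
\sum_j\Pi_{ij}^2w_j^2\le\frac1{64}\qquad\text{and}\qquad\Big|\sum_j\Pi_{ij}V'(\theta_j)\Big|\le C_3 .
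\end{equation}
We have $\sum_i\Pi_{ij}^2=\Pi_{jj}$ and $\sum_j\Pi_{jj}^2\le n'$. So the first condition fails for at most
\[
64\sum_j\Pi_{jj}w_j^2\le64\Big(n'\sum_jw_j^4\Big)^{1/2}
\]
indices $i$. Since $\Pi$ is a contraction, the second fails for at most $16\sum_jw_j^2/C_3^2$ indices. These bounds hold for every projection of rank $n'$, so it does not matter that $\Pi$ depends on $\theta$. With $c_1=1/(256^2m_4)$, each has expectation at most $s/4$ under $\Prob_0$. Therefore
\begin{equation}\label{eq:half}
\frac1s\sum_i\Prob_0(i\text{ is not removable})\le\frac12 .
\end{equation}

\paragraph{Removing a coordinate.} Let $i$ be removable. Then $\Pi_{ii}=\sum_j\Pi_{ij}^2\le1/256$. The vector $\bu=(\be_i-\Pi\be_i)/(1-\Pi_{ii})$ satisfies $\bA\bu=0$ and $u_i=1$. Put $\theta'=\theta-\theta_i\bu$. Then $\theta'_i=0$, and for $j\ne i$ we have $\theta'_j-\theta_j=\zeta\Pi_{ij}$, where $\zeta=\theta_i/(1-\Pi_{ii})\in(0,4]$.

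By \eqref{eq:removable}, $|\theta'_j-\theta_j|\le1/(2w_j)$. So the segment from $\theta_j$ to $\theta'_j$ lies in $(1,2)$, and $V''\le32w_j^2$ on it. Also $|\Pi_{ii}V'(\theta_i)|\le4\Pi_{ii}w_i\le1/2$. Taylor's theorem gives
\[
\sum_{j\ne i}\big(V(\theta'_j)-V(\theta_j)\big)\le4\Big(C_3+\frac12\Big)+16\zeta^2\sum_j\Pi_{ij}^2w_j^2\le4C_3+6 .
\]
With $C_2=e^{4C_3+6}$, this means that
\begin{equation}\label{eq:density}
\prod_j\pi(\theta_j)\le C_2\,\pi(\theta_i)\prod_{j\ne i}\pi(\theta'_j).
\end{equation}

\paragraph{Comparing the laws of the answers.} For a matrix $\bA$ of full row rank and a function $g\ge0$, let
\[
I_\bA[g](\by):=\det(\bA\bA^T)^{-1/2}\int_{\{\bA\theta=\by\}}g,
\]
where the integral is with respect to Lebesgue measure on the affine subspace. This is the density of the image of $g(\theta)\,d\theta$ under $\bA$. The same formula applies to adaptive queries: if $g(\theta,\by)\ge0$ is Borel and vanishes whenever $\bA(\by)$ is rank deficient, then
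\begin{equation}\label{eq:fubini}
\int g(\theta,\by(\theta))\,d\theta=\int I_{\bA(\by)}[g(\cdot,\by)](\by)\,d\by .
\end{equation}
To see this, use Fubini's theorem to slice the space according to the first answer. On each slice the second query is fixed, so we can slice again, and so on. The $t$th slicing contributes the reciprocal of the distance from the $t$th row to the span of the earlier rows. The product of these distances is $\det(\bA\bA^T)^{1/2}$, and slices on which a distance vanishes contribute nothing.

Fix $i$, and let $\mathcal Y_i$ be the set of accepted answer sequences with $\Pi_{ii}(\by)<1$. For $\by\in\mathcal Y_i$, the vector $\bu$ is defined and depends only on $\by$. Let $\bA'$ be $\bA$ without its $i$th column. It has full row rank, because $\bA\bu=0$ and $u_i=1$. Identify $\R^{s-1}$ with $\{\theta':\theta'_i=0\}$. The linear map $(\theta',t)\mapsto\theta'+t\bu$ preserves volume, and $\bA(\theta'+t\bu)=\bA'\theta'$. Hence
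\[
I_\bA[g](\by)=\int I_{\bA'}[g(\,\cdot+t\bu)](\by)\,dt .
\]
Take for $g$ the density $\pi^{\otimes s}$ times the indicator that $i$ is removable. By \eqref{eq:density}, $g(\theta'+t\bu)\le C_2\pi(t)\pi^{\otimes(s-1)}(\theta')$. Applying \eqref{eq:fubini} first in $\R^s$ and then in $\R^{s-1}$, we obtain
\[
\Prob_0(\text{accept, and $i$ is removable})\le C_2\int_{\mathcal Y_i}I_{\bA'(\by)}[\pi^{\otimes(s-1)}](\by)\,d\by=C_2\,\Prob_i\big(\by(\theta)\in\mathcal Y_i\big)\le C_2\,\Prob_i(\text{accept}).
\]
Averaging over $i$ and using \eqref{eq:half} gives \eqref{eq:testing}. This completes the proof of Theorem \ref{thm:lower}.\qed

\end{document}
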